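# Partial Monitoring with Independent Items: Minimax Regret up to Constants and a Classification of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a click model, the response of a user is a function of independent coin flips, most of which are never observed. We ask how fast an arbitrary model of this kind can be learned. We first determine the minimax regret of every stochastic game with $k$ actions and $d$ feedback symbols up to a factor of $O(k^{10}d)$. This holds for any class of instances, for hidden rewards, and at every horizon $n$, with no loss of logarithmic factors. We then classify the games with independent items. Their minimax regret is either zero or $n^\alpha(\log n)^\beta$ up to powers of $\log\log n$. The pairs $(\alpha,\beta)$ that occur are exactly the rational points with $\alpha\ge 1/2$, $\beta\ge0$, and $\alpha+\beta\le1$. Without independence, only four rates are possible. The iterated logarithm cannot be dropped: a game with three items and three actions has minimax regret $\Theta(\sqrt{n\log\log n})$.

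## 1. Introduction

A *click model* explains the behavior of a user through hidden binary events, such as whether a page is attractive or whether the user keeps reading. The events are usually assumed to be independent. Kveton et al. (2015) analyzed online learning in one such model, the cascade model. They noted that it is a finite partial monitoring problem whose outcomes are the corners of a hypercube. They also asked about the learnability of a richer model, in which the reward is not observed.

We study the general question behind theirs. Suppose that the reward and the feedback are *arbitrary* functions of independent binary weights with unknown means. What is the best possible regret? If the weights may have any joint distribution, the answer is one of $0$, $\sqrt n$, $n^{2/3}$, and $n$ (Bartók et al., 2014). This theorem does not apply under independence, because product distributions do not form a convex set. General complexity measures do apply, but their upper and lower bounds differ by factors that grow with $n$ (Section 6).

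This paper has four contributions. First, we define a complexity $\Phi(n)$, for any stochastic game with finitely many actions and feedback symbols, and give an index algorithm with regret $O(k^2d\,\Phi(n))$. Second, we prove that every algorithm has worst-case regret $\Omega(\Phi(n)/k^8)$. The proof rests on a new lemma that combines changes of measure across all sample sizes at once. Third, we show that the rates of games with independent items are indexed by the rational points of a triangle, and that every such point is attained. Fourth, we exhibit a small game with an iterated logarithm in its minimax regret.

Section 2 recalls the cascade model and partial monitoring. Section 3 defines our games, the complexity, and the algorithm. Section 4 contains the regret bounds and the classification, and Section 5 constructs games that attain the rates. Sections 6 and 7 discuss earlier work and open problems.

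## 2. Background

In the cascade model, each item $e\in[L]=\{1,\dots,L\}$ has a weight $w(e)\in\{0,1\}$ that says whether it attracts the user. An action is a list of items. The reward is one if the list contains an attractive item, and the feedback is the position of the first such item. The weights are independent Bernoulli variables.

Other click models add further coins. In the dynamic Bayesian network (DBN) model of Chapelle and Zhang (2009), they decide whether a click satisfies the user and whether the user continues. The reward is satisfaction, and it cannot be recovered from the clicks.

Both models are instances of *partial monitoring*. The reward and the feedback are two known functions of the action and of a hidden outcome, and the agent sees only the feedback.

## 3. Games with Independent Items

We introduce the games (Section 3.1), their complexity (Section 3.2), and an algorithm (Section 3.3). Random variables are set in bold. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and
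$$H^2(P,Q)=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2\le \mathrm{KL}(Q\|P)$$
for the squared Hellinger distance. We use the convention $0\cdot\infty=0$.

### 3.1 Setting

A *game* consists of $k\ge2$ actions, $d$ feedback symbols, and an arbitrary nonempty set $\Theta$ of *instances*. An instance $\theta$ assigns to each action $a$ a distribution $P_{\theta,a}$ on $[d]$ and a *gap* $\Delta_\theta(a)\in[0,\infty)$.

The agent knows the game and the horizon $n$, but not $\theta$, and it may randomize. At each step it chooses an action $a$ and observes a fresh sample from $P_{\theta,a}$. Let $\mathbf T_t(a)$ be the number of times that $a$ is chosen in $t$ steps. The *regret* and the *minimax regret* are
$$R_\theta(n)=\sum_{a=1}^k\Delta_\theta(a)\,\mathbb E_\theta[\mathbf T_n(a)],\qquad R^*(n)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}R_\theta(n).$$
A game is *trivial* if some action has zero gap in every instance. In that case $R^*(n)=0$.

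An *item game* is given by a real reward $f(a,w)$ and a feedback symbol $g(a,w)$ for each action $a$ and each $w\in\{0,1\}^L$. Its instances are all vectors $\theta\in[0,1]^L$. Under $\theta$, the weights $\mathbf w(e)$ are independent Bernoulli variables with means $\theta(e)$. The distribution $P_{\theta,a}$ is the law of $g(a,\mathbf w)$, and
$$\Delta_\theta(a)=\max_b\mathbb E_\theta f(b,\mathbf w)-\mathbb E_\theta f(a,\mathbf w).$$

A game is *semialgebraic* if its gaps are bounded and the vectors $(P_{\theta,a},\Delta_\theta(a))_{a\in[k]}$, for $\theta\in\Theta$, form a semialgebraic set. Item games are semialgebraic by the Tarski–Seidenberg theorem. They remain so if some means are known, ordered, or tied together, as the persistence is in the DBN model.

### 3.2 Complexity

Let $\mathcal S_n=\{0,1,2,4,8,\dots\}\cap[0,n]$ be the set of *scales*. A *state* is a pair $(N,Q)$, where $N\in\mathcal S_n^k$ and $Q=(Q_1,\dots,Q_k)$ are distributions on $[d]$. It represents data in which action $b$ has about $N_b$ observations with frequencies $Q_b$.

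A *budget* $\pi$ assigns to each instance $\theta$ positive numbers $\pi_\theta(s)$, for $s\in\mathcal S_n$, whose sum is at most one. It specifies how the risk of wrongly dismissing $\theta$ is spread over the scales. The *evidence* against instance $\theta$ and the *index* of action $a$ are
$$\Gamma_\theta(N,Q)=\max\Big\{1,\ \max_b\ \pi_\theta(N_b)\,e^{N_b\mathrm{KL}(Q_b\|P_{\theta,b})}\Big\},\qquad I_a(N,Q)=\sup_{\theta}\frac{(N_a+1)\Delta_\theta(a)}{\Gamma_\theta(N,Q)}.$$
The index is the largest regret that action $a$ may have caused, discounted by the evidence against the instance where this happens. The *complexity* of the game is
$$\Phi(n)=\inf_\pi\Phi_\pi(n),\qquad \Phi_\pi(n)=\sup_{(N,Q)}\ \min_a\ I_a(N,Q).$$

### 3.3 Algorithm

Our algorithm takes a budget $\pi$ and always chooses an action with the smallest index. We call it `BudgetIMED`, after the algorithm of Honda and Takemura (2015).

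> **Algorithm 1: `BudgetIMED`.** For $t=1,\dots,n$:
> 1. For each action $b$, let $\mathbf N_b$ be the largest $s\in\mathcal S_n$ such that $2ds\le\mathbf T_{t-1}(b)$.
> 2. Let $\mathbf Q_b$ be the empirical distribution of the first $2d\mathbf N_b$ observations of $b$. It is arbitrary if $\mathbf N_b=0$.
> 3. Choose an action $a$ that minimizes $I_a(\mathbf N,\mathbf Q)$ and observe its feedback.

## 4. Analysis

We realize the feedback by an array $(\mathbf X_{b,i})_{b\in[k],\,i\ge1}$ with independent entries, where the $i$-th choice of action $b$ returns $\mathbf X_{b,i}$. An algorithm is then a deterministic function of the array and of an independent random seed.

Section 4.1 states our key lemma. Sections 4.2 and 4.3 bound the regret from above and below. Section 4.4 classifies the rates, and Section 4.5 discusses the results.

### 4.1 Decomposition across Scales

A change of measure shows that an event that is likely under $Q$ cannot be very unlikely under a nearby $P$. The usual argument treats one vector of sample sizes. The next lemma treats all of them together and shows that their contributions add up.

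**Lemma 1.** *Let row $b$ of the array be i.i.d. from $P_b$. Let $\mathbf Y\ge0$ be a function of the array and the seed with $\mathbb E\mathbf Y\le1$. Then there are numbers $\nu(s)\ge0$, for $s\in\{1,2,4,\dots\}$, with $\sum_s\nu(s)\le1$ and the following property.*

*Take any $s_1,\dots,s_k\in\{0,1,2,4,\dots\}$ and any distributions $Q_b$ with $D_b=s_b\mathrm{KL}(Q_b\|P_b)<\infty$. Let $F$ be an event determined by the seed and the first $s_b$ entries of each row $b$. Suppose that $F$ has probability at least $1/k$ when the rows are drawn from $Q_1,\dots,Q_k$, and that $\mathbf Y\ge\lambda>16k^2$ on $F$. Then some $b$ with $s_b\ge1$ satisfies*
$$\lambda\le16k^2\,\nu(s_b)\exp(41k^6D_b).$$

*Proof.* See Appendix B. The main observation is that centered likelihood ratios at different scales are nearly orthogonal, so Bessel's inequality applies to $\sqrt{\mathbf Y}$. ∎

### 4.2 Upper Bound

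**Theorem 1.** *For any game, budget $\pi$, horizon $n$, and instance $\theta$, the regret of* `BudgetIMED` *satisfies $R_\theta(n)\le16k^2d\,\Phi_\pi(n)$.*

*Proof.* Consider the last step at which action $a$ is chosen, and let $(\mathbf N,\mathbf Q)$ be the state at that step. By the definition of $\mathbf N_a$, we have $\mathbf T_n(a)\le4d(\mathbf N_a+1)$. Since $a$ has the smallest index, $I_a(\mathbf N,\mathbf Q)\le\Phi_\pi(n)$. Therefore
$$\mathbf T_n(a)\Delta_\theta(a)\le4d\,\Phi_\pi(n)\,\Gamma_\theta(\mathbf N,\mathbf Q)\le4d\,\Phi_\pi(n)\Big(1+\sum_{b}\sum_{s\in\mathcal S_n}\pi_\theta(s)\,\mathbf Z_{b,s}\Big).\tag{1}$$
Here $\mathbf Z_{b,s}=\exp(s\,\mathrm{KL}(\hat{\mathbf P}\|P_{\theta,b}))$, and $\hat{\mathbf P}$ is the empirical distribution of the first $2ds$ entries of row $b$.

We claim that $\mathbb E_\theta\mathbf Z_{b,s}\le3$. This is clear for $s=0$. For $s\ge1$, let $\mathbf K_o$ be the divergence between Bernoulli distributions with means $\hat{\mathbf P}(o)$ and $P_{\theta,b}(o)$. Then $\mathrm{KL}(\hat{\mathbf P}\|P_{\theta,b})\le\sum_o\mathbf K_o$. The Chernoff bound gives $\mathbb P(2ds\,\mathbf K_o\ge u)\le2e^{-u}$. By convexity,
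$$\mathbb E_\theta\mathbf Z_{b,s}\le\frac1d\sum_o\mathbb E_\theta e^{ds\mathbf K_o}\le1+\int_0^\infty e^{-u/2}\,\mathrm du=3.$$
So the last factor in (1) has expectation at most $4k$. Summing over $a$ completes the proof. ∎

### 4.3 Lower Bound

The lower bound extracts a budget from an arbitrary algorithm.

**Theorem 2.** *For any game and horizon, $\Phi(n)\le2624\,k^8R^*(n)$. Consequently,*
$$\frac{\Phi(n)}{2624\,k^8}\le R^*(n)\le16k^2d\,\Phi(n).$$

*Proof.* Fix an algorithm whose regret is at most $R\in(0,\infty)$ on every instance. Let $m$ be a power of two in $[41k^6,82k^6]$.

First, we assign an action to each state $(N,Q)$. Put $s_b=\lfloor N_b/m\rfloor$. Since $\sum_bs_b<n$, the algorithm chooses some action $b$ for the $(s_b+1)$-th time within $n$ steps. Call the first such action the *exit action*. It is determined by the seed and the first $s_b$ entries of each row $b$.

Let $a=a(N,Q)$ be a most likely exit action when the rows are drawn from $Q$. Let $F$ be the event that $a$ is the exit action. Then $F$ has probability at least $1/k$ under $Q$, and on $F$ we have $\mathbf T_n(a)\ge s_a+1\ge(N_a+1)/m$.

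Second, we define the budget. For each $\theta$, apply Lemma 1 with $P_b=P_{\theta,b}$ and $\mathbf Y=\sum_b\Delta_\theta(b)\mathbf T_n(b)/R$. Let $\nu_\theta$ be the resulting numbers, extended by zero to arguments below one. Set
$$\pi_\theta(s)=\frac{\nu_\theta(s/m)}2+\frac1{2|\mathcal S_n|}.$$

Third, we bound the index. Fix a state and an instance $\theta$. Let $a=a(N,Q)$ and $\lambda=(N_a+1)\Delta_\theta(a)/(mR)$, so that $\mathbf Y\ge\lambda$ on $F$. We claim that
$$\lambda\le32k^2\,\Gamma_\theta(N,Q).$$
This is immediate if $\lambda\le16k^2$ or $\Gamma_\theta(N,Q)=\infty$. Otherwise Lemma 1 provides an action $b$ with $s_b\ge1$. Then $N_b=ms_b$, and
$$\lambda\le16k^2\,\nu_\theta(N_b/m)\,e^{N_b\mathrm{KL}(Q_b\|P_{\theta,b})}\le32k^2\,\Gamma_\theta(N,Q).$$

The action $a(N,Q)$ does not depend on $\theta$. So its index is at most $32k^2mR\le2624k^8R$ in every state. Now let $R$ decrease to $R^*(n)$. ∎

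### 4.4 Classification

To compute rates, we first remove the budget. For real $n\ge0$, define the *modulus*
$$M(n)=\sup_{N\in[0,n]^k,\ Q}\ \min_a\ \sup_\theta\ (N_a+1)\,\Delta_\theta(a)\,e^{-D_\theta},\qquad D_\theta=\sum_bN_b\mathrm{KL}(Q_b\|P_{\theta,b}).$$

**Proposition 1.** *Let $c_n=k(1+\log|\mathcal S_n|)=O(k\log\log n)$. Then*
$$M(n)/2\le\Phi(n)\le e\,c_n\,M(n/c_n).$$
*The upper bound already holds for the uniform budget.*

*Proof.* Round each $N_b$ down to a scale. This at most halves $N_a+1$. The evidence against $\theta$ in the rounded state is at most $e^{D_\theta}$ for any budget, which gives the lower bound.

For the upper bound, let $\ell=\log|\mathcal S_n|$. The uniform budget gives
$$\log\Gamma_\theta\ge\max\{0,D_\theta/k-\ell\}\ge\frac{D_\theta/k-\ell}{1+\ell}\ge D_\theta/c_n-1.$$
Moreover, $N_a+1\le c_n(N_a/c_n+1)$. Now use the vector $N/c_n$ in the definition of $M(n/c_n)$. ∎

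**Theorem 3.** *For every nontrivial semialgebraic game, there are rational numbers $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, and a constant $c$, such that for all large $n$,*
$$(\log\log n)^{-c}\le\frac{R^*(n)}{n^\alpha(\log n)^\beta}\le(\log\log n)^{c}.$$
*Moreover, $R^*(n)=\Omega(n^\alpha)$. In an item game, $\alpha\ge1/2$, and $\alpha$ is computable from the tables $f$ and $g$ when the rewards are rational.*

*Proof.* Appendix A.1 gives the details. The modulus is not semialgebraic, because it involves logarithms. We treat these logarithms as separate variables and obtain a semialgebraic set, which on a logarithmic scale is close to a union of rational cones. One linear optimization over the cones gives $\alpha$, and a second gives $\beta$. We then compare $M$ with a Hellinger modulus to restrict the two exponents. ∎

### 4.5 Discussion

Theorem 2 also covers instance-dependent guarantees. Let $B(\theta)>0$ be any desired regret bound at horizon $n$, and divide the gaps of each instance $\theta$ by $B(\theta)$. The result is again a game. If some algorithm attains $R_\theta(n)\le B(\theta)$ for all $\theta$, then this game has complexity at most $2624k^8$. Conversely, if its complexity is less than $1/(16k^2d)$, then `BudgetIMED` attains $B$. So $\Phi$ describes all attainable trade-offs between instances, up to a factor that does not depend on $n$ or $\Theta$.

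By Theorem 3, a semialgebraic click model has either linear regret or regret $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. For item games with rational rewards, an algorithm can decide which case holds.

Our results concern the dependence on the horizon. In ranking, $k$ is the number of lists, so our constants are far larger than those of specialized algorithms. We also make no claim that the index or a near-optimal budget can be computed efficiently.

## 5. Examples

We give two constructions. The first shows that Theorem 3 identifies the exact set of exponents of item games. The second shows that the factor involving $\log\log n$ is needed.

### 5.1 Every Rate in the Triangle

**Theorem 4.** *For all rational $\alpha\ge1/2$ and $\beta\ge0$ with $\alpha+\beta\le1$, some item game has $R^*(n)=\Theta(n^\alpha(\log n)^\beta)$.*

Write $\alpha=m/(m+i+j)$ and $\beta=j/(m+i+j)$ with integers $m\ge1$ and $i,j\ge0$. Then $i+j\le m$. The game has $2m+3$ items, with weights $\mathbf x,\mathbf y,\mathbf z,\mathbf u_1,\dots,\mathbf u_m,\mathbf v_1,\dots,\mathbf v_m$. Let $\mathbf U=\prod_l\mathbf u_l$ and $\mathbf V=\prod_l\mathbf v_l$.

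| Action | Reward | Feedback |
|---|---|---|
| risky | $\mathbf x\mathbf y$ | $(\mathbf x-\mathbf y,\mathbf z,\mathbf u,\mathbf v)$ |
| safe$_{I,J}$ | $1-\frac1{100}\prod_{l\in I}\mathbf u_l\prod_{l\in J}\mathbf v_l$ | $(\mathbf x-\mathbf y,\mathbf z,\mathbf u,\mathbf v)$ |
| safe$_0$ | $2\mathbf z$ | $(\mathbf x-\mathbf y,\mathbf z,\mathbf u,\mathbf v)$ |
| test | $0$ | $(\mathbf U,\ \mathbf U\mathbf x,\ \mathbf V,\ \mathbf V\max\{\mathbf x,\mathbf z\})$ |

Here $I$ and $J$ range over the subsets of $[m]$ of sizes $i$ and $j$, respectively.

*Proof.* Appendix A.2 gives the details. Only the test can tell whether $\mathbf x$ and $\mathbf y$ are usually both one or usually both zero. It offers a rare exact signal, through $\mathbf U$, and a rare noisy signal, through $\mathbf V$. The noisy signal must be seen about $\log n$ times before it can be trusted. The safe rewards tie the cost of not knowing the answer to the rarity of the two signals. ∎

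By the classification of Bartók et al. (2014), the games with $2/3<\alpha<1$ have linear regret once the weights may be correlated. They are learnable only because of independence.

### 5.2 An Iterated Logarithm

The second game has three items, with weights $\mathbf x,\mathbf y,\mathbf u$, and three actions.

| Action | Reward | Feedback |
|---|---|---|
| risky | $\mathbf u+(\mathbf x-\frac12)(\mathbf y-\frac12)$ | $(\mathbf{xy},\mathbf u,\mathbf{ux},\mathbf{uy})$ |
| safe$_\pm$ | $\pm(\mathbf{xy}-\frac14)$ | $(\mathbf{xy},\mathbf u)$ |

**Theorem 5.** *In this game, $M(n)=O(\sqrt n)$ and $R^*(n)=\Theta(\sqrt{n\log\log n})$.*

*Proof.* Appendix A.3 gives the details. One instance can be confused with a different alternative at each of $\Omega(\log n)$ scales, and no budget protects it at all of them. ∎

So the budget cannot be removed from Theorem 2, and the upper bound in Proposition 1 is tight in $n$.

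## 6. Related Work

Online learning in the cascade model was introduced by Kveton et al. (2015) and Combes et al. (2015). Vial et al. (2022) found its minimax regret up to logarithmic factors. Katariya et al. (2016) analyzed a model with several clicks and an unobserved reward. These papers treat specific models and obtain good dependence on the number of items. We treat all models and study the dependence on the horizon.

The four rates of finite partial monitoring are due to Bartók et al. (2014), with refinements by Lattimore and Szepesvári (2019). Kirschner et al. (2023) obtained the same rates, up to logarithms, in linear games with finitely many actions.

The closest earlier result is that of Lattimore (2022). He showed that an information ratio determines the regret exponent of any game with finitely many actions, when the adversary may choose any distribution over a possibly infinite set of outcomes. He also used infinite outcome sets to realize every exponent in $[1/2,1]$. Both statements ignore subpolynomial factors. Theorem 2 allows nonconvex classes and loses no factor that depends on $n$, and the games in Theorem 4 have finitely many outcomes. Unlike his result, ours requires stochastic feedback from a finite alphabet.

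The decision-estimation coefficient (Foster et al., 2021) applies to general classes. Foster et al. (2023) extended it to hidden rewards, mainly for the quality of a final decision. Their upper and lower bounds have gaps, which they show that a broad family of complexity measures cannot close. This does not conflict with Theorem 2, whose constants depend on $k$ and $d$. Chen and Rakhlin (2025) gave further bounds that involve logarithmic factors and growth conditions. These works also cover large action spaces, which we do not.

Several of our tools come from elsewhere. The index is related to IMED (Honda and Takemura, 2015) and to regret balancing (Abbasi-Yadkori et al., 2020). Spreading an error probability over geometric scales is standard in sequential testing (Darling and Robbins, 1967), and Theorem 5 uses the phenomenon found by Farrell (1964). Our addition is the converse that some such budget is optimal up to constants in every game. Lemma 1 uses the Hoeffding decomposition and a correlation bound of the kind proved by Dembo et al. (2001). Our moduli are descendants of the modulus of Donoho and Liu (1991). Lemma 2 is a bounded-distance form of the polyhedral structure of logarithmic limit sets (Alessandrini, 2013).

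## 7. Conclusions

We determined the minimax regret of every finite stochastic game up to a factor that depends only on the numbers of actions and feedback symbols. For games with independent items, the four classical rates are replaced by the rational points of a triangle.

Three questions remain. We do not know which factors can occur within the powers of $\log\log n$ in Theorem 3. We have not optimized the dependence on $k$. Finally, it would be useful to identify the item games in which, as in cascading bandits, both the regret and the running time are polynomial in the number of items.

## A. Proofs of Main Theorems

Constants in this appendix may depend on the game.

### A.1 Proof of Theorem 3

By Theorem 2 and Proposition 1, it suffices to prove the estimates for $M(n)$. We rescale the gaps so that $\min_a\sup_\theta\Delta_\theta(a)\ge4$. Then $M(n)\ge4$. The function $M$ is nondecreasing, and dividing $N$ by $c\ge1$ shows that $M(cn)\le cM(n)$. Hence $\mu(t)=\log M(e^t)$ is 1-Lipschitz.

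Let $\psi(q,p)=q\log(q/p)-q+p$, so that $\mathrm{KL}(Q\|P)=\sum_o\psi(Q(o),P(o))$. We have $\psi(q,p)\ge(\sqrt q-\sqrt p)^2$. For $p>0$, we also have
$$\psi(q,p)=\Theta\Big((\sqrt q-\sqrt p)^2\big(1+\log\max\{1,q/p\}\big)\Big)\tag{2}$$
with universal constants. Indeed, the ratio of the two expressions extends to a positive continuous function of $q/p\in[0,\infty]$. Finally, any nonnegative vector $\tilde Q$ of total mass $z>0$ satisfies
$$z\,\mathrm{KL}(\tilde Q/z\,\|\,P)=\sum_o\psi(\tilde Q(o),P(o))-\psi(z,1)\le\sum_o\psi(\tilde Q(o),P(o)).\tag{3}$$

**Step 1: a semialgebraic relaxation.** Let the index $i$ range over the actions $a$ and the triples $(a,b,o)\in[k]^2\times[d]$. Let $Z$ be the set of points $(n,r,(v_i),(\ell_i))$, with all coordinates at least one, for which there are $N\in[0,n]^k$, distributions $Q$, and instances $\theta_1,\dots,\theta_k$ such that, for all $a,b,o$,
$$(N_a+1)\Delta_{\theta_a}(a)\ge r\,v_a,\qquad N_bQ_b(o)\le v_{abo}N_bP_{\theta_a,b}(o),$$
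$$\sum_{b,o}N_b\Big(\sqrt{Q_b(o)}-\sqrt{P_{\theta_a,b}(o)}\Big)^2\ell_{abo}\le\ell_a.$$
The set $Z$ is semialgebraic. We use the logarithmic coordinates $(t,\rho,x,y)=(\log n,\log r,\log v,\log\ell)$, and define the *error* of a point as
$$\mathrm{err}=\max_i|y_i-\log(1+x_i)|.$$
The set has two properties.

**(A)** Every point satisfies $\rho\le\mu(t)+2\,\mathrm{err}+O(1)$.

**(B)** For every large $t$, some point has first coordinate $t+O(1)$, $\rho=\mu(t)+O(1)$, $\mathrm{err}=O(1)$, and $y_i\le\log t+O(1)$ for all $i$.

To prove (A), note that (2) gives $D_{\theta_a}\le c(1+\log v_a)$, where $c=Ce^{2\,\mathrm{err}}$ and $C\ge1$ is a constant. Using $N/c$ in the definition of $M$ gives $M(n)\ge r/(ec)$.

To prove (B), let $n=e^t$. Choose $N$, $Q$, and $\theta_a$ with $(N_a+1)\Delta_{\theta_a}(a)e^{-D_{\theta_a}}\ge M(n)/2$ for all $a$. Replace every $N_b<1$ by zero. The same inequalities then hold with $r=M(n)/4\ge1$ on the right. Write $D_a=D_{\theta_a}$. The gaps are bounded, so $D_a=O(t)$.

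If $N_b\ge1$, let $Q'_b$ be $Q_b$ conditioned on the symbols with $Q_b(o)\ge1/(2dN_b)$. Otherwise let $Q'_b=Q_b$. The conditioning removes mass at most $1/(2N_b)\le1/2$. Also,
$$\psi(0,p)=p\le2(\sqrt q-\sqrt p)^2+2q\le2\psi(q,p)+2q.$$
So (3) gives
$$D'_a:=\sum_bN_b\mathrm{KL}(Q'_b\|P_{\theta_a,b})\le4D_a+2k.$$

Set $v_{abo}=\max\{1,Q'_b(o)/P_{\theta_a,b}(o)\}$ if $N_bQ'_b(o)>0$, and $v_{abo}=1$ otherwise. Set $\ell_{abo}=1+\log v_{abo}$, $v_a=e^{D_a}$, and $\ell_a=C(1+D_a)$. By (2), for a large constant $C$, this is a point of $Z$ with witness $Q'$, and its error is bounded. Whenever $N_bQ'_b(o)$ is positive, it is at least $1/(2d)$. Since $\psi(q,p)\ge q(\log(q/p)-1)$, we get $\log v_{abo}\le1+2dD'_a=O(t)$. This proves (B).

By Lemma 2 in Appendix B, the set $\log Z$ is at a finite Hausdorff distance from a finite union of cones, each generated by finitely many nonnegative integer vectors. The functions $\mu$ and $\mathrm{err}$ are Lipschitz. So (A) and (B) also hold for this union, and we work with it from now on. We write $t(g)$, $\rho(g)$, $x_i(g)$, and $y_i(g)$ for the coordinates of a vector $g$.

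**Step 2: the exponent $\alpha$.** Call a generator $g$ *flat* if $y(g)=0$. For a flat generator, $\mathrm{err}(\lambda g)=O(\log\lambda)$ as $\lambda\to\infty$. So (A) gives
$$\lambda\rho(g)\le\mu(\lambda t(g))+O(\log\lambda).\tag{4}$$
In particular, $t(g)=0$ implies $\rho(g)=0$.

Write the point in (B) as $z_t=\sum_g\lambda_gg$, using the generators of one cone, and let $\tau=\log t$. Since $y_i(z_t)=O(\tau)$, every generator that is not flat has $\lambda_g=O(\tau)$. Hence some flat generator has $t(g)>0$. Let $\alpha$ be the largest ratio $\rho(g)/t(g)$ among such generators, over all cones. It is rational and nonnegative. By (4), $\mu(t)\ge\alpha t-O(\tau)$.

The linear form $\sigma=\rho-\alpha t$ is nonpositive on flat generators. Call a generator *neutral* if it is flat and $\sigma(g)=0$. We have
$$\sigma(z_t)=\mu(t)-\alpha t+O(1)\ge-O(\tau).$$
It follows that $\lambda_g=O(\tau)$ for every generator that is not neutral. Therefore $\mu(t)=\alpha t+O(\tau)$.

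**Step 3: the exponent $\beta$.** Fix a cone. Let $G_0$ be its neutral generators and $G_1$ the remaining ones. Consider the following system in nonnegative variables $\tau$, $(u_g)_{g\in G_0}$, and $(\lambda_g)_{g\in G_1}$, where $\max\emptyset=0$:
$$\tau=\max_{g\in G_0:\,t(g)>0}u_g,\qquad\sum_{g\in G_1}\lambda_g\,y_i(g)=\max_{g\in G_0:\,x_i(g)>0}u_g\quad\text{for all }i.\tag{5}$$
The *value* of a solution is $\sum_{g\in G_1}\lambda_g\sigma(g)$. Once we fix a term that attains each maximum, (5) becomes a homogeneous system of rational linear inequalities.

Take a solution with $\tau=1$ and value $b$. For large $s$, consider the point
$$z=\sum_{g\in G_0}e^{su_g}g+s\sum_{g\in G_1}\lambda_gg.$$
It satisfies $t(z)=\Theta(e^s)$, $\sigma(z)=bs$, and $\mathrm{err}(z)=O(\log s)$. By continuity in $s$, the coordinate $t(z)$ takes all large values. So (A) gives
$$\mu(t)\ge\alpha t+b\log t-O(\log\log t).\tag{6}$$
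Since $\mu(t)=\alpha t+O(\log t)$, the values of such solutions are bounded from above.

Conversely, start from $z_t$ and $\tau=\log t$. Put $u_g=\log(1+\lambda_g)$ for $g\in G_0$. The other coefficients are $O(\tau)$ and $\mathrm{err}(z_t)=O(1)$. Hence the equations in (5) hold up to $O(\log\tau)$.

By Hoffman (1952), a vector that violates a fixed feasible linear system by at most $\eta$ is within $O(\eta)$ of a solution. There are finitely many cones and finitely many choices of maximizing terms. So (5) has an exact solution with first variable $\tau+O(\log\tau)$ and value $\mu(t)-\alpha t+O(\log\tau)$.

In particular, solutions with $\tau=1$ exist. Let $\beta$ be the supremum of their values over all cones. It is the largest optimum of finitely many bounded rational linear programs, so it is attained and rational. By homogeneity, $\mu(t)\le\alpha t+\beta\tau+O(\log\tau)$. Together with (6), this gives
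$$\log M(n)=\alpha\log n+\beta\log\log n+O(\log\log\log n).$$

**Step 4: the range of $\beta$.** Define
$$h(n)=\sup\Big\{\min_a(N_a+1)\Delta_{\theta_a}(a):\ N\in[0,n]^k,\ \theta_1,\dots,\theta_k\in\Theta,\ \sum_{a,a',b}N_bH^2(P_{\theta_a,b},P_{\theta_{a'},b})\le\tfrac14\Big\}.$$
We claim that
$$\Omega(h(n))\le M(n)\le O(\log n)\cdot h(n/\log n).\tag{7}$$

For the left inequality, take a feasible point and replace every $N_b<1$ by zero, which loses a factor of at most two. For the other $b$, let $\tilde Q_b(o)=\min_aP_{\theta_a,b}(o)$. For every $a$,
$$\sum_o\Big(\sqrt{\tilde Q_b(o)}-\sqrt{P_{\theta_a,b}(o)}\Big)^2\le\sum_{a'}H^2(P_{\theta_a,b},P_{\theta_{a'},b})\le\tfrac14.$$
By the triangle inequality, $\tilde Q_b$ has mass at least $1/4$. Let $Q_b$ be its normalization. Then (2) and (3) give $D_{\theta_a}=O(1)$ for all $a$.

For the right inequality, take a point that attains at least half of $M(n)$. It has $D_{\theta_a}=O(\log n)$. Moreover,
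$$\sum_bN_bH^2(P_{\theta_a,b},P_{\theta_{a'},b})\le2D_{\theta_a}+2D_{\theta_{a'}}.$$
So $N/(C\log n)$ is feasible for $h(n/\log n)$ when $C$ is large. This proves (7).

The function $h$ is positive and semialgebraic. By its Puiseux expansion at infinity, it is asymptotic to a constant times a rational power of $n$ (Bochnak et al., 1998). By (7), this power is $\alpha$. It follows that $0\le\beta\le1-\alpha$ and $M(n)=\Omega(n^\alpha)$.

**Step 5: item games.** Suppose that the rewards are rational. For each rational $\gamma$, the statement $h(n)=\Theta(n^\gamma)$ is a first-order sentence over the reals with rational coefficients. It is decidable by Tarski's theorem, so we find $\alpha$ by enumerating $\gamma$.

It remains to show that $\alpha\ge1/2$ for arbitrary rewards. The mean rewards $f_a(\theta)$ are polynomials that are affine in each coordinate. Let $F=\max_af_a$. If $F$ were affine along every axis-parallel segment in the open cube, then it would be a polynomial. The identity $\prod_a(F-f_a)=0$ would force $F=f_a$ for some $a$, and the game would be trivial.

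So $F$ has a convex kink along such a segment, at an interior point $\theta$. Let $\theta_\pm$ be the two points of the segment at distance $\varepsilon$ from $\theta$. For every action $a$,
$$\Delta_{\theta_+}(a)+\Delta_{\theta_-}(a)\ge F(\theta_+)+F(\theta_-)-2F(\theta)=\Omega(\varepsilon).$$
By data processing, $H^2(P_{\theta_+,b},P_{\theta_-,b})=O(\varepsilon^2)$. Take $N_b=n$ for all $b$ and $\varepsilon=c/\sqrt n$ with a small $c>0$. Let $\theta_a$ be the one of $\theta_\pm$ in which $a$ has the larger gap. This gives $h(n)=\Omega(\sqrt n)$. ∎

### A.2 Proof of Theorem 4

Plain letters denote the means of the weights. Let $p=\mathbb E\mathbf U$, $q=\mathbb E\mathbf V$, and $r=n^\alpha(\log n)^\beta$. We take $n$ large and use $0^0=1$. By the choice of $m$, $i$, and $j$,
$$n\,r^{-i/m}\big((\log n)/r\big)^{j/m}=r.\tag{8}$$

**Lower bound.** Consider two instances, $\theta_1$ with $x=y=1$ and $\theta_0$ with $x=y=0$. In both, let $z=1/4$, $u_l=p^{1/m}$, and $v_l=q^{1/m}$, where
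$$p=\frac1r,\qquad q=\frac{(1-\alpha)\log n}{2r}.$$
Every action other than the test has the same feedback law in the two instances. For such an action $a$, let $Q_a$ be this law and let $N_a=n$. For the test, let $N_a=r$ and let $Q_a$ be the law under $\theta_1$ conditioned on $\mathbf U=0$. Then
$$D_{\theta_1}=-r\log(1-p)\le2,\qquad D_{\theta_0}=D_{\theta_1}+rq\log4\le2+(1-\alpha)(\log2)\log n.$$

Under $\theta_1$, the test has gap $1$, and every safe action has gap $\Omega(r/n)$ by (8). Under $\theta_0$, the risky action has gap at least $0.99$. Moreover, $ne^{-D_{\theta_0}}=\Omega(r)$ because $\log2<1$. So $M(n)=\Omega(r)$, and therefore $R^*(n)=\Omega(r)$.

**Algorithm.** The upper bound is trivial for $\alpha=1$, so let $\alpha<1$. The algorithm first chooses the test for $T=\lceil r\rceil$ steps. Let $\mathbf N_U$ and $\mathbf N_V$ count the steps with $\mathbf U=1$ and $\mathbf V=1$, respectively. It then sets a flag $\mathbf B\in\{0,1\}$.

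- If $\mathbf N_V\ge20\log n$, then $\mathbf B=1$ exactly when the average of $\max\{\mathbf x,\mathbf z\}$ over the steps with $\mathbf V=1$ exceeds $0.8$.
- Otherwise, $\mathbf B=1$ exactly when $\mathbf x=1$ in strictly more than half of the steps with $\mathbf U=1$.

The test is never used again. So the later feedback is i.i.d. and independent of $\mathbf B$.

Let $p_1=xy$ and $p_0=(1-x)(1-y)$. Let $p_\pm$ be the probabilities that $\mathbf x-\mathbf y=\pm1$, and put $S=1-p_+-p_-$. Then $p_0+p_1=S$ and $p_0p_1=p_+p_-$. Therefore
$$G:=\max\{p_0,p_1,0.9\}=\max\Big\{\tfrac12\Big(S+\sqrt{\max\{0,S^2-4p_+p_-\}}\Big),\ 0.9\Big\}.$$
The right side is Lipschitz in $(p_+,p_-)$ on the simplex, because $S^2-4p_+p_-\ge0.8$ wherever its first term is at least $0.9$.

From the first $t$ observations after the test phase, form plug-in estimates of $G$ and of all safe mean rewards. Let $\boldsymbol\varepsilon_t$ be their largest error. By Hoeffding's inequality, $\mathbb P(\boldsymbol\varepsilon_t\ge\eta)\le Ce^{-ct\eta^2}$. Hence $\sum_{t\le n}\mathbb E\boldsymbol\varepsilon_t=O(\sqrt n)$.

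The algorithm chooses the risky action if $\mathbf B=1$ and the estimate of $G$ exceeds all safe estimates. Otherwise it chooses the safe action with the largest estimate.

**Upper bound.** The test phase costs $O(r)$, and $\sqrt n=O(r)$. Let $f^*\ge0.99$ be the largest safe mean reward, and let $\delta=\max\{0,1-f^*\}$. Choosing $I$ and $J$ to index the smallest means shows that $\delta\le p^{i/m}q^{j/m}$. Put
$$\zeta=e^{-0.7pT}\,\mathbb P(\mathbf N_V<20\log n).$$
We have $p^{i/m}e^{-0.7pT}=O(T^{-i/m})$. In addition, either $qT<40\log n$, or $\mathbb P(\mathbf N_V<20\log n)\le1/n$ by the Chernoff bound. So (8) gives
$$n\delta\zeta=O(r).\tag{9}$$
In both cases below, we use that the majority vote is independent of $\mathbf N_V$, and that $\mathbb E[0.3^{\mathbf N_U}]\le e^{-0.7pT}$.

*Case 1: $p_1\ge p_0$.* If the risky action is chosen, then $G\ge f^*-2\boldsymbol\varepsilon_t$. So either $G=p_1$ or $\boldsymbol\varepsilon_t\ge0.045$, and in both cases the gap is $O(\boldsymbol\varepsilon_t)$. If a safe action is chosen and $\mathbf B=1$, its gap is at most $4\boldsymbol\varepsilon_t$. If $\mathbf B=0$, the gap is at most $2\boldsymbol\varepsilon_t+\max\{0,p_1-f^*\}$.

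The last term is at most $\delta$, and it vanishes unless $x\ge0.99$. For such $x$, the first rule gives $\mathbf B=0$ with probability at most $1/n$, by Hoeffding's inequality. Given $\mathbf N_U=l$, the majority vote gives zero with probability at most $2^l(0.01)^{l/2}\le0.3^l$. Thus $\mathbb P(\mathbf B=0)\le1/n+\zeta$, and the regret is $O(r)$ by (9).

*Case 2: $p_1<p_0$.* Now a safe action is optimal, and a chosen safe action has gap at most $2\boldsymbol\varepsilon_t$. It remains to count the risky choices. Each requires $\mathbf B=1$ and $2\boldsymbol\varepsilon_t\ge f^*-G$. If $f^*-G\ge0.01$, their expected number is $O(1)$.

Otherwise $0.98<G=p_0\le1-x$ and $2z\le f^*<1.01$. So $x<0.02$, and $\max\{\mathbf x,\mathbf z\}$ has mean below $0.53$. The first rule then gives $\mathbf B=1$ with probability at most $1/n$. Given $\mathbf N_U=l\ge1$, the majority vote gives one with probability at most $2^lx^{(l+1)/2}\le7x\cdot0.3^l$. Hence
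$$\mathbb P(\mathbf B=1)\le1/n+7x\zeta.$$

If $x\le2\delta$, then $n\,\mathbb P(\mathbf B=1)=O(r)$ by (9). If $x>2\delta$, then $f^*-G\ge x/2$, so a risky choice requires $\boldsymbol\varepsilon_t\ge x/4$. By independence and Markov's inequality, the expected number of risky choices is at most
$$1+7x\sum_{t\le n}\frac{4\,\mathbb E\boldsymbol\varepsilon_t}{x}=O(\sqrt n).\qquad∎$$

### A.3 Proof of Theorem 5

Let $\omega=\sqrt{xy}$ and $\eta=\sqrt x-\sqrt y$. The mean reward of the risky action, minus that of the better safe action, is
$$A=u-\phi(\omega)-\eta^2/2,\qquad\phi(\omega)=|\omega^2-\tfrac14|-(\omega-\tfrac12)^2.$$
The function $\phi$ is nonnegative and Lipschitz on $[0,1]$.

**Upper bound.** Suppose that $M(n)>r\ge C_0\sqrt n$ for a large constant $C_0$, and let $(N,Q)$ witness this. The gaps are bounded, so $N_a\ge1$ for all $a$.

Let $b$ maximize $N_b$. Consider the safe action whose sign is that of $Q_b(\mathbf{xy}=1)-1/4$, with ties broken arbitrarily. Let $\theta'$ be an instance in which the term of this action in $M$ exceeds $r$. We mark the quantities of $\theta'$ by primes and write $D'=D_{\theta'}$.

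By Pinsker's inequality, the gap of this action under $\theta'$ is at most $\max\{A',0\}+O(\sqrt{D'/N_b})$. The second summand contributes $O(\sqrt n)$ to its term in $M$. So for large $C_0$,
$$A'\ge re^{D'}/(4n)>0.\tag{10}$$
In particular, $\eta'^2\le2u'$ and $A'\le u'$.

Now let $\theta$ be an instance in which the term of the risky action exceeds $r$. Write $D=D_\theta$ and $\xi^2=(D+D')/N_{\rm risky}$. The feedback laws of the risky action under $\theta$ and $\theta'$ are at Hellinger distance $O(\xi)$. Hence the square roots of the probabilities of any event differ by $O(\xi)$.

Apply this to the four feedback bits. It follows that each of $\omega$, $\sqrt u$, and $\sqrt u\,\eta$ differs between the two instances by $O(\xi)$. Therefore $\sqrt{u'}\,|\eta-\eta'|=O(\xi)$, and
$$\eta^2-\eta'^2\le2|\eta'|\,|\eta-\eta'|+(\eta-\eta')^2=O(\xi+\xi^2/A').$$
The gap of the risky action under $\theta$ is thus
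$$-A\le-A'+O(\xi+\xi^2/A')\le O(\xi^2/A'),$$
where the last step uses $C\xi\le A'+C^2\xi^2/(4A')$. By (10),
$$r\le O\big((D+D')e^{-D}/A'\big)\le O\big((D+D')e^{-D-D'}\,n/r\big)=O(n/r).$$
So $M(n)=O(\sqrt n)$. Theorem 2 and Proposition 1 now give
$$R^*(n)=O\big(c_n\sqrt{n/c_n}\big)=O\big(\sqrt{n\log\log n}\big).$$

**Lower bound.** Fix any budget and a large $n$. Let $\delta=\sqrt{(\log\log n)/(2n)}$, and let $\theta'$ be the instance with $x=y=1/2$ and $u=\delta$. Both safe actions have gap $\delta$ under $\theta'$.

There are $\Omega(\log n)$ scales in $[n^{2/3},n^{5/6}]$. So one of them, $s$, has $\pi_{\theta'}(s)=O(1/\log n)$. Let $\gamma=\sqrt{n\delta/s}\le1$, and let $\theta$ be the instance with
$$x=\frac{1+\gamma}2,\qquad y=\frac1{2(1+\gamma)},\qquad u=\delta.$$
Here $xy=1/4$, so the safe actions have the same feedback law as under $\theta'$. The risky action has gap at least $\gamma^2/8-\delta$.

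Consider the state in which $Q_b=P_{\theta,b}$ for all $b$, the risky action has scale $s$, and both safe actions have the largest scale. In this state $\Gamma_\theta=1$, so the risky index is at least $s(\gamma^2/8-\delta)=\Omega(n\delta)$.

The risky feedback has the same law in the two instances given $\mathbf u=0$. Hence
$$s\,\mathrm{KL}(Q_{\rm risky}\|P_{\theta',\rm risky})\le2s\delta\gamma^2=\log\log n.$$
So $\Gamma_{\theta'}=O(1)$, and both safe indices are $\Omega(n\delta)$. Therefore $\Phi(n)=\Omega(\sqrt{n\log\log n})$, and Theorem 2 completes the proof. ∎

## B. Technical Lemmas

**Proof of Lemma 1.** Inner products and norms are those of $L^2$ under $P_1,\dots,P_k$. Let $f=\sqrt{\mathbf Y}$, so that $\|f\|\le1$.

*Near orthogonality.* For a power of two $s$, let $\mathcal H_{b,s}$ be the set of symmetric functions of $\mathbf X_{b,1},\dots,\mathbf X_{b,s}$ with mean zero and norm at most one. If $g\in\mathcal H_{b,s}$, $g'\in\mathcal H_{b,s'}$, and $s\le s'$, then
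$$|\langle g,g'\rangle|\le\sqrt{s/s'}.\tag{11}$$
To see this, apply $g$ to each of the $s'/s$ disjoint blocks of length $s$ among the first $s'$ entries. These copies are independent and centered, so their sum has norm at most $\sqrt{s'/s}$. By the symmetry of $g'$, they all have the same inner product with $g'$. The Cauchy–Schwarz inequality gives (11).

A *label* is a pair $(S,\sigma)$, where $S\subseteq[k]$ is nonempty and $\sigma$ assigns a power of two to each $b\in S$. Define
$$c(S,\sigma)=\sup\Big\{\Big|\Big\langle f,\prod_{b\in S}g_b\Big\rangle\Big|:\ g_b\in\mathcal H_{b,\sigma_b}\Big\}.$$
Choose one such product for each of finitely many labels. Products with different sets $S$ are orthogonal, because the rows are independent and the factors are centered. For products with the same set, the inner product factors over the rows. By (11), every row of the Gram matrix has absolute sum at most
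$$\Big(\sum_{j\in\mathbb Z}2^{-|j|/2}\Big)^k\le6^k.$$
So the largest eigenvalue of this matrix is at most $6^k$. Hence the squared inner products of $f$ with the chosen products sum to at most $6^k$. Taking suprema, we get $\sum_{(S,\sigma)}c(S,\sigma)^2\le6^k$.

Define
$$\nu(s)=\frac1{k6^k}\sum_{(S,\sigma)}c(S,\sigma)^2\,\mathbb 1\{\sigma_b=s\text{ for some }b\in S\}.$$
Then $\sum_s\nu(s)\le1$, and
$$c(S,\sigma)^2\le k6^k\,\nu(\sigma_b)\quad\text{for every }b\in S.\tag{12}$$

*Change of measure.* Now fix $(s_b)$, $Q$, $F$, and $\lambda$ as in the lemma. Call a row $b$ *active* if $D_b\ge1/(8k^3)$. An active row has $s_b\ge1$. Replace $Q_b$ by $P_b$ in all other rows. By Pinsker's inequality, this changes the probability of $F$ by at most $1/(4k)$.

For an active row $b$, let $\Lambda_b$ be the likelihood ratio of $Q_b$ to $P_b$ on its first $s_b$ entries. Let
$$h_b=\Lambda_b\,\mathbb 1\{\log\Lambda_b\le4k^2(D_b+1)\}.$$
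Under $Q_b$, the variable $\log\Lambda_b$ has mean $D_b$, and its negative part has mean at most $1/e$. So its positive part has mean at most $D_b+1$. By Markov's inequality, the truncation removes an event of $Q_b$-probability at most $1/(4k^2)$. Therefore
$$\mathbb E\Big[f\prod_{b\text{ active}}h_b\Big]\ge\sqrt\lambda\Big(\frac1k-\frac1{4k}-\frac1{4k}\Big)=\frac{\sqrt\lambda}{2k}.$$

*Expansion.* Write $h_b=\mathbb Eh_b+g_b$. Then $0\le\mathbb Eh_b\le1$. The function $g_b$ is symmetric and centered, and
$$\|g_b\|^2\le\mathbb Eh_b^2\le e^{4k^2(D_b+1)}.$$
Expanding the product and using $\mathbb Ef\le1$, we obtain
$$\frac{\sqrt\lambda}{2k}\le1+\sum_Sc\big(S,(s_b)_{b\in S}\big)\prod_{b\in S}\|g_b\|,$$
where $S$ ranges over the nonempty sets of active rows.

Since $\sqrt\lambda>4k$, one term of the sum is at least $2^{-k}\sqrt\lambda/(4k)$. Let $b$ maximize $D_b$ over the corresponding set $S$. By (12),
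$$\lambda\le16k^2\cdot k\,24^k\,\nu(s_b)\,e^{4k^3(D_b+1)}\le16k^2\,\nu(s_b)\,e^{4k^3D_b+5k^3},$$
because $k\,24^k\le e^{4k}\le e^{k^3}$ for $k\ge2$. Row $b$ is active, so $5k^3\le40k^6D_b$. Finally, $4k^3\le k^6$. ∎

**Lemma 2.** *Let $Z\subseteq[1,\infty)^p$ be nonempty and semialgebraic. Then its coordinatewise logarithm $\log Z$ is at a finite Hausdorff distance from a finite union of convex cones, each generated by finitely many nonnegative integer vectors.*

*Proof.* We use two results from Bierstone and Milman (1988).

- Every closed subanalytic set is the image of a real analytic manifold under a proper real analytic map (Theorem 0.1).
- Let a real analytic function on a manifold vanish identically on no component. After composition with a suitable proper surjective analytic map from a manifold, it is locally a monomial in analytic coordinates times a nonvanishing function (Corollary 4.9).

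Let $X\subseteq[0,1]^p$ be the closure of $\{(1/z_1,\dots,1/z_p):z\in Z\}$. It is compact and semialgebraic. By the first result, $X=\varphi(W)$ for a compact analytic manifold $W$ and an analytic map $\varphi$. Discard the components on which $\prod_i\varphi_i$ vanishes identically. The remaining components still cover $X\cap(0,1]^p$.

By the second result, we may assume that $\prod_i\varphi_i$ is locally a monomial times a nonvanishing function. By unique factorization of analytic germs, the same holds for each $\varphi_i$. By compactness, finitely many coordinate boxes $\{|\xi_j|\le\varepsilon\text{ for all }j\}$ cover $W$, and on each of them
$$\varphi_i(\xi)=\omega_i(\xi)\prod_j\xi_j^{m_{ij}}.$$
Here the $m_{ij}$ are nonnegative integers, and $|\omega_i|$ is bounded away from zero and infinity.

Where no $\varphi_i$ vanishes, we therefore have
$$-\log\varphi_i(\xi)=\sum_jm_{ij}\log(\varepsilon/|\xi_j|)+O(1).$$
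The coefficients $\log(\varepsilon/|\xi_j|)$ range freely over $[0,\infty)$. So the image of this part of the box under $-\log\varphi$ is at a finite Hausdorff distance from the cone generated by the columns of $(m_{ij})$. The union of these images is the closure of $\log Z$. ∎
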